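\documentclass[a4paper,10pt,leqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cV}{\mathcal V}
\newcommand{\cY}{\mathcal Y}
\newcommand{\bP}{\mathbf P}
\newcommand{\sbm}{\pi^{\rm SBM}}
\newcommand{\rmd}{\mathrm d}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\MCov}{MCov}
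\DeclareMathOperator{\Cpl}{Cpl}
\DeclareMathOperator{\Law}{Law}

\begin{document}

\title{The Martingale Sinkhorn Algorithm with Vanishing Damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Martingale Sinkhorn algorithm is designed to compute stretched Brownian motion, the solution of the martingale Benamou--Brenier problem. For irreducible marginals its accumulation points are known to be Bass potentials, but in dimension $d\ge2$ a Bass potential need not be optimal. We insert a factor $\lambda_i\in(0,1]$ into the $i$-th step, so that $\lambda_i\equiv1$ is the original algorithm, and determine exactly which choices always lead to the optimiser. If $\lambda_i\to1$ and $\prod_i\lambda_i=0$, the whole sequence of iterates converges to stretched Brownian motion. This holds in every dimension, for every pair in convex order with moments of some order $p>1$, and without irreducibility. Under further integrability conditions we obtain polynomial rates. For $d\ge2$ both conditions on $(\lambda_i)$ are necessary. In particular, we construct compactly supported irreducible marginals in the plane and an integrable initial potential for which no subsequence of the original iteration converges to the optimiser.
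\end{abstract}

\maketitle

\section{Introduction}

Two probability measures in convex order are usually joined by many martingales. The martingale Benamou--Brenier problem of \citet{BBHK} and \citet{HT} singles out the one whose volatility deviates least from a constant. Its solution is called stretched Brownian motion. For irreducible marginals, \citet{BBST} proved that it is a Bass martingale: its terminal value is the gradient of a convex function evaluated at the endpoint of a Brownian motion with a random start.

\citet{HJLOP} proposed the Martingale Sinkhorn algorithm for finding this convex function and this starting law. Their main theorem states that, for irreducible marginals with moments of order $p>1$, every accumulation point of the normalised iterates is a Bass potential. Three questions remain. Does the whole sequence converge? Is the limit the optimiser? What happens without irreducibility? They observe that uniqueness of the Bass martingale would answer the first two, and they prove uniqueness for $d=1$. For $d\ge2$, however, \citet{BHP} have since found Bass martingales which are not optimal. The potentials of such martingales are never integrable, so they are not admissible starting points. It therefore remained possible that the algorithm always avoids them.

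We show that it does not, and that a small change repairs it. The change is to multiply the Brownian starting points by a number $\lambda_i\le1$ at step $i$. If $\lambda_i\to1$ and $\prod_i\lambda_i=0$, for instance if $\lambda_i=i/(i+2)$, then the whole sequence converges, its limit is stretched Brownian motion, and irreducibility is not needed. For $d\ge2$, every other sequence $(\lambda_i)$ in $(0,1]$ fails on some irreducible pair.

Section~\ref{sec:setting} describes the problem and the algorithm, states the results and compares them with earlier work. Section~\ref{sec:conv} proves convergence, and also removes irreducibility for the original algorithm when $d=1$ or the marginals have finite support. Section~\ref{sec:examples} contains the two examples which prove necessity. Two auxiliary lemmas are in Appendix~\ref{app}.

\textbf{Notation.} $\cP_p(\R^d)$ is the set of probability measures with finite $p$-th moment, $\gamma$ is the standard Gaussian law, and $T_\#\mu$ is the image of $\mu$ under $T$. We write $v^\star$ for the convex conjugate, $*$ for convolution and $\co$ for the convex hull. The set of martingale couplings is $\Cpl_M(\mu_0,\mu_1)$, and $(\pi_x)_x$ is the disintegration of $\pi$ with respect to its first marginal. Finally, $\MCov(\rho,\gamma)$ is the largest value of $\int y\cdot z$ over couplings of $\rho$ and $\gamma$.

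\section{The martingale Benamou--Brenier problem and the damped algorithm}\label{sec:setting}

\subsection{The problem and its dual}
We keep the hypotheses of \citet{HJLOP}, except for irreducibility:
\begin{itemize}
\item[(A1)] $\mu_0,\mu_1\in\cP_p(\R^d)$ are in convex order, where $1<p<\infty$;
\item[(A2)] $v_0\in L^1(\mu_1)$ is lower semicontinuous (l.s.c.) and convex, and $v_0^\star*\gamma$ is proper.
\end{itemize}
As usual we work in the affine hull of $\supp\mu_1$, so that $I:=\operatorname{int}\co(\supp\mu_1)$ is non-empty.

Let $X\sim\mu_0$, let $W$ be an independent standard Brownian motion, and put $\Gamma:=W_1$. The probability space also carries an independent uniform variable. Let $\cY$ be the set of random variables with law $\mu_1$, and let $\cY_M:=\{Y\in\cY:\E[Y\mid X]=X\}$. In static form the problem reads
\begin{equation}\label{eq:mbb}
\bP:=\sup_{\pi\in\Cpl_M(\mu_0,\mu_1)}\int\MCov(\pi_x,\gamma)\,\mu_0(\rmd x)=\sup_{Y\in\cY_M}\E[Y\cdot\Gamma].
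\end{equation}
A maximiser $Y^*$ exists by Lemma~\ref{lem:minimax}. It is almost surely unique, as one also sees from Theorem~\ref{thm:main}(1), whose proof applies to any maximiser. We put $\sbm:=\Law(X,Y^*)$. \emph{Stretched Brownian motion} is the martingale $\E[Y^*\mid X,(W_s)_{s\le t}]$, $t\in[0,1]$.

For a convex function $v$ let $v^C:=(v^\star*\gamma)^\star$. Jensen's inequality gives $v^C\le v$. The relaxed dual objective is
\[
\cE_\pi(v):=\int\Bigl(\int v\,\rmd\pi_x-v^C(x)\Bigr)\mu_0(\rmd x),\qquad\pi\in\Cpl_M(\mu_0,\mu_1).
\]
It equals $\int v\,\rmd\mu_1-\int v^C\rmd\mu_0$ if $v\in L^1(\mu_1)$. An l.s.c.\ convex $v$ is a \emph{Bass potential} if $\nabla v^\star(\nabla v^C(X)+\Gamma)$ has law $\mu_1$.

The pair $(\mu_0,\mu_1)$ is \emph{irreducible} if each Borel rectangle of positive $\mu_0\otimes\mu_1$-measure is charged by some martingale coupling. In that case $\mu_0(I)=1$, and there is a Bass potential $\psi$ with
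\begin{equation}\label{eq:bass}
Y^*=\nabla\psi^\star\bigl(\nabla\psi^C(X)+\Gamma\bigr).
\end{equation}
This is due to \citet{BBST} for $p=2$ and to \citet[Proposition 3.12]{HJLOP} for $p>1$. We call $\psi$ the \emph{optimal} Bass potential and $\alpha:=(\nabla\psi^C)_\#\mu_0$ its Bass measure.

\subsection{Main results}
Fix a sequence $(\lambda_i)_{i\ge1}$ in $(0,1]$.

\begin{algo}[Damped Martingale Sinkhorn algorithm]\label{alg}
Starting from $v_0$, do the following for $i=1,2,\dots$
\begin{enumerate}
\item Put $b_i:=\nabla v_{i-1}^C$, $\ a_i:=\lambda_ib_i$ and $\alpha_i:=(a_i)_\#\mu_0$.
\item Find an l.s.c.\ convex $v_i$ with $(\nabla v_i^\star)_\#(\alpha_i*\gamma)=\mu_1$.
\end{enumerate}
The primal iterate is $Y_i:=\nabla v_i^\star(a_i(X)+\Gamma)\in\cY$.
\end{algo}

For $\lambda_i\equiv1$ this is the algorithm of \citet{HJLOP}. The second step is always possible, by \citet{McCann}. In the first step, $\nabla v^C_{i-1}(x)$ stands for a measurably chosen subgradient. One exists for $x\in I$, but a reducible pair may have $\mu_0(I)<1$. To cover all pairs, we allow any Borel map $b_i$ such that, for $\mu_0$-a.e.\ $x$,
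\begin{equation}\label{eq:inexact}
(v_{i-1}^\star*\gamma)(b_i(x))-b_i(x)\cdot x+v_{i-1}^C(x)\le\tau_i,\qquad\text{where }0\le\tau_i\le i^{-2}.
\end{equation}
This says that $b_i(x)$ is a $\tau_i$-subgradient of $v^C_{i-1}$ at $x$. The run is \emph{exact} if all $\tau_i$ vanish. By Lemma~\ref{lem:descent}, runs always exist, and exact runs exist when $\mu_0(I)=1$. The relevant condition on the factors is
\begin{equation}\label{eq:D}\tag{D}
\lambda_i\to1\qquad\text{and}\qquad\prod_{i\ge1}\lambda_i=0.
\end{equation}

\begin{theo}[Convergence to stretched Brownian motion]\label{thm:main}
Assume {\rm(A1)}, {\rm(A2)} and \eqref{eq:D}. Every run of Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item $Y_i\to Y^*$ in $L^p$, and $\cE_{\sbm}(v_i)\to\bP$.
\item Let $(\mu_0,\mu_1)$ be irreducible. After affine normalisation the whole sequence $(v_i)$ converges to $\psi$ locally uniformly on $I$, and after translation $(\alpha_i)$ converges weakly to $\alpha$.
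\item Let $(\mu_0,\mu_1)$ be irreducible and $\lambda_i=i/(i+2)$. If $\mu_1$ has compact support and $\alpha\in\cP_r(\R^d)$ for some $r\in(1,2]$, then
\[
0\le\cE_{\sbm}(v_i)-\bP=O(i^{1-r}),\qquad\E|Y_i-Y^*|=O(i^{(1-r)/2}).
\]
If $\alpha$ has compact support, these bounds hold with $r=2$, whatever the support of $\mu_1$.
\end{enumerate}
\end{theo}

By Doob's inequality, (1) implies that the Bass martingales $\E[Y_i\mid X,(W_s)_{s\le t}]$ converge to stretched Brownian motion in $L^p$, uniformly in $t$.

\begin{theo}[Necessity]\label{thm:nec}
Let $d\ge2$ and suppose that \eqref{eq:D} fails. Then there are an irreducible pair and an initial potential satisfying {\rm(A1)} and {\rm(A2)} such that, in an exact run, $\Law(X,Y_i)$ does not converge weakly to $\sbm$.

If $\prod_i\lambda_i>0$, in particular if $\lambda_i\equiv1$, the data can be chosen so that the marginals have compact support, no subsequence of $\Law(X,Y_i)$ converges weakly to $\sbm$, and no subsequence of $(v_i)$ converges to $\psi$ on $I$ under any affine normalisation.
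\end{theo}

Thus the words ``a Bass potential'' in the main theorem of \citet{HJLOP} cannot be replaced by ``the optimal Bass potential''. Our example uses a specially chosen $v_0$. We do not decide whether the same can happen for $v_0=|\cdot|^2/2$, nor whether the undamped iteration can have several accumulation points.

\subsection{Damping as a growing reference volatility}\label{sec:vol}
Fix $\sigma_0>0$ and put
\begin{equation}\label{eq:scaling}
\sigma_i:=\frac{\sigma_0}{\lambda_1\cdots\lambda_i},\qquad w_i:=\sigma_iv_i,\qquad g_i:=\sigma_ia_i=\sigma_{i-1}b_i.
\end{equation}
Then $Y_i=\nabla w_i^\star(g_i(X)+\sigma_i\Gamma)$, and in an exact run $g_{i+1}(x)$ minimises $g\mapsto\E[w_i^\star(g+\sigma_i\Gamma)]-g\cdot x$. So Algorithm~\ref{alg} is the original iteration, run with reference volatility $\sigma_i$ at step $i$. Multiplying $\Gamma$ by a positive constant does not change the maximiser in \eqref{eq:mbb}, so every step aims at the same martingale. Condition \eqref{eq:D} says that $\sigma_i\to\infty$ and $\sigma_{i+1}/\sigma_i\to1$.

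\subsection{Related literature}
On the line, the iteration is the fixed-point scheme of \citet{CHL}. \citet{AMP} and \citet{AM} proved its convergence for compactly supported marginals, with linear rates under regularity assumptions. In $\R^d$, \citet{Marini} extended the theorem on accumulation points to state-dependent reference kernels, for irreducible compactly supported pairs with $\supp\mu_0\subset I$. When the pair is irreducible and $\supp\mu_0$ is a compact subset of $I$, every Bass martingale is optimal \citep[Corollary 2.8]{BHP}, and the original algorithm then converges by \citet[Corollary 3.13]{HJLOP}. Limits of dual optimising sequences are studied by \citet{ST} and \citet{SS}. Our task is to show that the algorithm produces an optimising sequence in the first place.

Several ingredients come from elsewhere. Shrinking towards a fixed point under condition \eqref{eq:D} is the device of \citet{Halpern} for non-expansive maps. We use no non-expansiveness, and our recursion for the values has the form familiar from the method of \citet{FW}. Schedules for a varying parameter in the entropic Sinkhorn algorithm were characterised by \citet{Chizat}. The functional $\cV$ below is the Bass functional of \citet{BST}, in the lifted form of \citet{BPS}. Lemma~\ref{lem:distance} is a Gaussian instance of the principle that a Fenchel--Young gap controls the distance to a Brenier map; see \citet{Carlier}, \citet{Ford} and \citet{WW}. Finally, \citet{BHP} discovered that non-integrable convex functions can sustain non-optimal Bass martingales. Our second example rests on that phenomenon. What it adds is a mechanism by which the algorithm builds such a function out of an integrable one.

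\section{Convergence of the damped algorithm}\label{sec:conv}

Assumptions (A1) and (A2) are in force. Call a Borel map $h\colon\R^d\to\R^d$ a \emph{test map} if it is bounded, or if $\mu_1$ has compact support and $h\in L^1(\mu_0)$. For such $h$ put
\[
\cV(h):=\sup_{Y\in\cY}\E\bigl[Y\cdot\Gamma+h(X)\cdot(Y-X)\bigr]\ \ge\ \bP.
\]

\begin{lemma}\label{lem:minimax}
The supremum in \eqref{eq:mbb} is attained, and $\bP=\inf\{\cV(h):h\text{ bounded and continuous}\}$.
\end{lemma}

\begin{proof}
The laws of $(X,\Gamma,Y)$, $Y\in\cY$, are the couplings of $\mu_0\otimes\gamma$ and $\mu_1$. They form a convex, weakly compact set. For bounded continuous $h$, the function $y\cdot z+h(x)\cdot(y-x)$ is continuous, and its modulus is at most $|y|^p+|z|^{p/(p-1)}+\|h\|_\infty(|x|+|y|)$. Its integral is therefore weakly continuous on this set. The infimum of the integral over $h$ is $\E[Y\cdot\Gamma]$ if $Y\in\cY_M$, and $-\infty$ otherwise. Since $\cY_M\ne\emptyset$ by Strassen's theorem, Sion's minimax theorem gives both claims.
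\end{proof}

For a proper l.s.c.\ convex $v$, a Borel map $a$ and $Y\in\cY$, define the \emph{gap}
\[
\cG_Y(v,a):=\E\bigl[v(Y)+v^\star(Z)-Y\cdot Z\bigr]\in[0,\infty],\qquad Z:=a(X)+\Gamma.
\]
The integrand is non-negative, so no moment of $a(X)$ is needed. Suppose that $Y\in\cY_M$, $\pi=\Law(X,Y)$, and that $v^C(X)$ is a.s.\ finite. Conditioning on $X$ gives
\begin{equation}\label{eq:split}
\cG_Y(v,a)=\cE_\pi(v)-\E[Y\cdot\Gamma]+\E\bigl[(v^\star*\gamma)(a(X))-a(X)\cdot X+v^C(X)\bigr].
\end{equation}
The last term is non-negative, and it can be made arbitrarily small by the choice of $a$.

We call $(v,a)$ \emph{matched} if $Y^{v,a}:=\nabla v^\star(Z)$ has law $\mu_1$. The pairs $(v_i,a_i)$ are matched. For a matched pair and a test map $h$ put
\[
R^{v,a}(h):=\E\bigl[v^\star(Z+h(X))-v^\star(Z)-h(X)\cdot Y^{v,a}\bigr]\ge0.
\]
In the next two lemmas the constants depend only on $d$, $p$ and $\mu_1$.

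\begin{lemma}[Gaussian smoothing]\label{lem:smooth}
Let $(v,a)$ be matched. If $\|h\|_\infty\le1$, then $R^{v,a}(h)\le K\|h\|_\infty^2$. If $\mu_1$ has compact support, then $R^{v,a}(h)\le K\,\E|h(X)|^r$ for all test maps $h$ and all $r\in[1,2]$.
\end{lemma}

\begin{proof}
Write $h=h(X)$ and $\zeta:=\exp(h\cdot\Gamma-|h|^2/2)-1$. By convexity the integrand is at most $h\cdot(\nabla v^\star(Z+h)-\nabla v^\star(Z))$. The Cameron--Martin formula, applied conditionally on $X$, yields
\[
R^{v,a}(h)\le\E\bigl[|h|\,|Y^{v,a}|\,|\zeta|\bigr].
\]
Let $q=p/(p-1)$. On $\{|h|\le1\}$ we have $\E[|\zeta|^q\mid X]^{1/q}\le c_q|h|$, and H\"older's inequality gives the first bound. The second follows from $\E[|\zeta|\mid X]\le\min(|h|,2)$ and $|h|\min(|h|,2)\le2|h|^r$.
\end{proof}

\begin{lemma}[The gap controls the distance]\label{lem:distance}
If $(v,a)$ is matched and $Y\in\cY$, then $\E|Y-Y^{v,a}|\le K'\,\cG_Y(v,a)^{1/2}$.
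\end{lemma}

\begin{proof}
Let $\xi$ be the integrand of $\cG:=\cG_Y(v,a)$. For $h\in\R^d$ we have
\[
v^\star(Z+h)\ge Y\cdot(Z+h)-v(Y)=v^\star(Z)+h\cdot Y-\xi,
\]
and hence $h\cdot(Y-Y^{v,a})\le\xi+[v^\star(Z+h)-v^\star(Z)-h\cdot Y^{v,a}]$. The bracket is non-negative. Taking $h=\pm te_k$ with $t\in(0,1]$ and using Lemma~\ref{lem:smooth}, we obtain
\[
t\,\E|e_k\cdot(Y-Y^{v,a})|\le\cG+2Kt^2.
\]
If $0<\cG\le1$, choose $t=\cG^{1/2}$. If $\cG=0$, let $t\downarrow0$. If $\cG>1$, use $\E|Y-Y^{v,a}|\le2\E|Y|$.
\end{proof}

The next lemma describes one step of the algorithm. For $Y\in\cY_M$ write
\[
H_i:=\cG_Y(v_{i-1},b_i),\qquad G_i:=\cG_Y(v_i,a_i),\qquad R_i:=R^{v_i,a_i}.
\]

\begin{lemma}[Descent]\label{lem:descent}
A map $b_i$ satisfying \eqref{eq:inexact} exists at every step, provided that $\tau_i>0$ or $\mu_0(I)=1$. For every $Y\in\cY_M$ the gaps $H_i,G_i$ are finite, and for every test map $h$,
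\begin{align}
G_i&\le\lambda_iH_i+(1-\lambda_i)\,\E[(Y_i-Y)\cdot\Gamma],\label{eq:stepT}\\
H_{i+1}&\le G_i+\E[h(X)\cdot(Y_i-X)]+R_i(h)+\tau_{i+1}.\label{eq:stepM}
\end{align}
\end{lemma}

\begin{proof}
Let $\pi=\Law(X,Y)$. By (A2), $v_0^C$ has an affine minorant. Also $v_0^C\le v_0$ and $\int v_0\,\rmd\mu_0\le\int v_0\,\rmd\mu_1<\infty$. So $v_0^C$ is finite on $I$ and $\mu_0$-a.e., and $\cE_\pi(v_0)<\infty$.

Suppose that $v_{i-1}$ has these properties. Then $v_{i-1}^C$ has subgradients at all points of $I$, and $\tau$-subgradients at $\mu_0$-a.e.\ point for each $\tau>0$. A measurable selection gives $b_i$, and \eqref{eq:split} gives $H_i<\infty$.

Let $\xi$ and $\xi'$ be the integrands of $G_i$ and $H_i$. Fenchel's equality for $v_i$ and Fenchel's inequality for $v_{i-1}$, both at the point $Y_i$, give
\begin{align*}
\xi&=v_i(Y)-v_i(Y_i)+(Y_i-Y)\cdot(\lambda_ib_i(X)+\Gamma),\\
\xi'&\ge v_{i-1}(Y)-v_{i-1}(Y_i)+(Y_i-Y)\cdot(b_i(X)+\Gamma).
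\end{align*}
The function $f:=v_i-\lambda_iv_{i-1}$ is finite $\mu_1$-a.e., by (A2) and Lemma~\ref{lem:reg}. In $\xi-\lambda_i\xi'$ the terms containing $b_i$ cancel, so
\[
0\le\xi\le\lambda_i\xi'+(1-\lambda_i)(Y_i-Y)\cdot\Gamma+f(Y)-f(Y_i).
\]
The first two terms on the right are integrable. Hence $f(Y)-f(Y_i)$ has an integrable negative part, and by Lemma~\ref{lem:equal} it has mean zero. This proves \eqref{eq:stepT} and $G_i<\infty$.

It follows that $v_i^C(X)\le v_i(X)\le\E[v_i(Y)\mid X]<\infty$ a.s. By Lemma~\ref{lem:reg}, $v_i^C$ is proper and finite on $I$, and \eqref{eq:split} gives $\cE_\pi(v_i)<\infty$. This closes the induction.

Finally, \eqref{eq:inexact} and \eqref{eq:split} give $H_{i+1}\le\cG_Y(v_i,a_i+h)+\tau_{i+1}$. By definition,
\[
\cG_Y(v_i,a_i+h)=G_i+R_i(h)+\E[h(X)\cdot(Y_i-Y)].
\]
Since $\E[Y\mid X]=X$, we obtain \eqref{eq:stepM}.
\end{proof}

The last term in \eqref{eq:stepT} may be positive even for $Y=Y^*$, because $Y_i$ violates the martingale constraint. The proof of the main theorem pays for this violation with the gain in \eqref{eq:stepM}.

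\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $Y=Y^*$ and put $\epsilon_i:=1-\lambda_i$. Let $h$ be a test map and $\delta:=\cV(h)-\bP$. Combine \eqref{eq:stepT} with \eqref{eq:stepM} for the map $\epsilon_ih$. Since $Y_i\in\cY$,
\begin{equation}\label{eq:rec}
\begin{split}
H_{i+1}&\le\lambda_iH_i+\epsilon_i\bigl(\E[Y_i\cdot\Gamma+h(X)\cdot(Y_i-X)]-\bP\bigr)+R_i(\epsilon_ih)+\tau_{i+1}\\
&\le\lambda_iH_i+\epsilon_i\delta+R_i(\epsilon_ih)+\tau_{i+1}.
\end{split}
\end{equation}
Moreover, \eqref{eq:split}, Lemma~\ref{lem:distance} and \eqref{eq:stepT} give
\begin{equation}\label{eq:transfer}
0\le\cE_{\sbm}(v_i)-\bP\le H_{i+1},\qquad(\E|Y_i-Y^*|)^2\le K'^2G_i=O(H_i+\epsilon_i).
\end{equation}

\emph{Claim 1.} Let $h$ be bounded and $\delta'>0$. Since $\epsilon_i\to0$, Lemma~\ref{lem:smooth} provides $i_0$ such that $R_i(\epsilon_ih)\le\epsilon_i\delta'$ for $i\ge i_0$. We may also assume $\sum_{i>i_0}\tau_i\le\delta'$. By \eqref{eq:rec},
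\[
H_{i+1}-\delta-\delta'\le\lambda_i(H_i-\delta-\delta')+\tau_{i+1},\qquad i\ge i_0.
\]
As $\prod_{i\ge i_0}\lambda_i=0$, we get $\limsup_iH_i\le\delta+2\delta'$. Lemma~\ref{lem:minimax} now shows that $H_i\to0$. By \eqref{eq:transfer} the values converge and $Y_i\to Y^*$ in $L^1$. All these variables have the law $\mu_1\in\cP_p(\R^d)$, so the convergence holds in $L^p$.

\emph{Claim 2.} Let $\bar x\in I$ be the barycentre of $\mu_1$. Let $\hat v_i$ be $v_i$ minus the tangent of $v_i^C$ at $\bar x$, which exists by Lemma~\ref{lem:reg}. Normalise $\psi$ in the same way. Since $(v+\ell)^C=v^C+\ell$ for affine $\ell$, adding an affine function to $v_i$ does not change $\hat v_i$. We show that
\begin{equation}\label{eq:pot}
\hat v_i\to\psi\ \text{ locally uniformly on }I,\qquad b_{i+1}(x)-\nabla v_i^C(\bar x)\to\nabla\psi^C(x),
\end{equation}
for each $x\in I$ at which \eqref{eq:inexact} holds for all $i$. As $\lambda_i\to1$ and $\mu_0(I)=1$, this implies the claim. It suffices to prove \eqref{eq:pot} along some subsequence of any given subsequence.

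By Claim 1 and \eqref{eq:bass}, there are such a subsequence and a point $x_0\in I$ with
\[
\nabla v_i^\star(a_i(x_0)+\cdot)\to\nabla\psi^\star(c+\cdot)\quad\text{in }L^p(\gamma),\qquad c:=\nabla\psi^C(x_0).
\]
Add an affine function to $v_i$ to obtain $\tilde v_i$ with $\nabla\tilde v_i^\star(c+\cdot)=\nabla v_i^\star(a_i(x_0)+\cdot)$ and $(\tilde v_i^\star*\gamma)(c)=(\psi^\star*\gamma)(c)$. The Gaussian Poincar\'e inequality in $L^p$ gives $\tilde v_i^\star(c+\cdot)\to\psi^\star(c+\cdot)$ in $L^p(\gamma)$. By convexity, $\tilde v_i^\star\to\psi^\star$ locally uniformly. By the Cameron--Martin formula and H\"older's inequality, $\tilde v_i^\star*\gamma\to\psi^\star*\gamma$ locally uniformly too.

Conjugation preserves epi-convergence of proper l.s.c.\ convex functions, and epi-convergence implies locally uniform convergence in the interior of the domain of the limit \citep[Theorems 11.34 and 7.17]{RW}. Thus $\tilde v_i\to\psi$ and $\tilde v_i^C\to\psi^C$ locally uniformly on $I$. Consequently, any sequence of $\tau_{i+1}$-subgradients of $\tilde v_i^C$ at a point of $I$ is bounded, and its limit points are subgradients of $\psi^C$ there. Since $\psi^C$ is differentiable on $I$, such a sequence converges to the gradient. Applying this at $x$ and at $\bar x$ proves \eqref{eq:pot}.

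\emph{Claim 3.} Under either hypothesis, $h:=\nabla\psi^C$ agrees $\mu_0$-a.e.\ with a test map. By \eqref{eq:bass} and Lemma~\ref{lem:equal}, $Y^*$ maximises $\E[Y\cdot(h(X)+\Gamma)]$ over $\cY$. Hence $\cV(h)=\bP$ and $\delta=0$. Lemma~\ref{lem:smooth} gives $R_i(\epsilon_ih)=O(i^{-r})$. Multiplying \eqref{eq:rec} by $(i+1)(i+2)$, we find
\[
(i+1)(i+2)H_{i+1}\le i(i+1)H_i+O(i^{2-r}).
\]
Summation gives $H_i=O(i^{1-r})$, and \eqref{eq:transfer} completes the proof.
\end{proof}

The same estimates give new information on the original algorithm. Irreducibility is again not assumed.

\begin{prop}[The undamped algorithm]\label{prop:undamped}
Let $\lambda_i\equiv1$ and $M_i:=\E[Y_i\mid X]$. Then $\sum_i(\E|M_i-X|)^2<\infty$. If $d=1$, or if both marginals have finite support, then $Y_i\to Y^*$ in $L^p$.
\end{prop}

\begin{proof}
Put $\Delta_i:=\E|M_i-X|$, and enlarge $K$ so that $\Delta_i\le2K$ for all $i$. In \eqref{eq:stepM} let $h(X)$ have length $\Delta_i/(2K)$ and the direction of $X-M_i$. Together with \eqref{eq:stepT} this gives $H_{i+1}\le H_i-\Delta_i^2/(4K)+\tau_{i+1}$. The first claim follows.

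Next we show that convergence follows from
\begin{equation}\label{eq:liminf}
\liminf_i\E[Y_i\cdot\Gamma]\ge\bP.
\end{equation}
Let $h$ be bounded and choose $v$ so that $(v,h)$ is matched. By Lemma~\ref{lem:equal}, for $Y\in\cY$,
\[
\cG_Y(v,h)=\E[(Y^{v,h}-Y)\cdot(h(X)+\Gamma)]\le\cV(h)-\E[Y\cdot\Gamma+h(X)\cdot(Y-X)].
\]
Apply Lemma~\ref{lem:distance} to $Y_i$ and to $Y^*$. Using \eqref{eq:liminf} and $\Delta_i\to0$, we get
\[
\limsup_i\E|Y_i-Y^*|\le2K'(\cV(h)-\bP)^{1/2}.
\]
By Lemma~\ref{lem:minimax} the right side is arbitrarily small. It remains to prove \eqref{eq:liminf}.

Let $d=1$. Choose $k_i$ so that the events $\{|a_i(X)|\le k_i\}$ have positive probability tending to one, and let $\Prob_i$ be the corresponding conditional laws. Under $\Prob_i$, the laws $\mu_0^i,\mu_1^i$ of $M_i,Y_i$ are in convex order and tend to $\mu_0,\mu_1$ in $p$-Wasserstein distance. For such a sequence on the line, each martingale coupling of the limits is the limit of couplings $\pi^i\in\Cpl_M(\mu_0^i,\mu_1^i)$ in adapted $p$-Wasserstein distance \citep[Theorem 2.6]{BJMP}. Apply this to $\sbm$. Since $\MCov(\cdot,\gamma)$ is Lipschitz for the $p$-Wasserstein distance, $\int\MCov(\pi^i_x,\gamma)\,\mu^i_0(\rmd x)\to\bP$. Let $Y'$ be the image of $\Gamma$ under the monotone map from $\gamma$ to $\pi^i_{M_i}$. Under $\Prob_i$, the variables $Y'$ and $Y_i$ have the same law and the same conditional mean given $X$, and $a_i(X)$ is bounded. Lemma~\ref{lem:equal} gives
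\[
0\le\E_i[(Y_i-Y')(a_i(X)+\Gamma)]=\E_i[Y_i\Gamma]-\int\MCov(\pi^i_x,\gamma)\,\mu_0^i(\rmd x),
\]
and \eqref{eq:liminf} follows.

For finite supports, the couplings of $\mu_0$ and $\mu_1$ with conditional means $\E[Y_i\mid X=x]$ form a non-empty polyhedron. Its constraint matrix does not depend on $i$, and $\sbm$ violates the constraints by $O(\Delta_i)$. By the error bound of \citet{Hoffman}, it contains a coupling $\pi^i$ at distance $O(\Delta_i)$ from $\sbm$. Now argue as above, without conditioning, using the Brenier map from $\gamma$ to $\pi^i_X$.
\end{proof}

\section{Examples: necessity of the damping conditions}\label{sec:examples}

The two examples of this section prove Theorem~\ref{thm:nec}. All runs are exact.

\subsection{Gaussian marginals}
Let $\mu_0=\gamma$, $\mu_1=\gamma*\gamma$ and $v_0=|\cdot|^2/2$. This pair is irreducible. For $Y\in\cY_M$ we have $\E[Y\cdot\Gamma]=\E[(Y-X)\cdot\Gamma]$ and $\E|Y-X|^2=d$, so $Y^*=X+\Gamma$. By induction,
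\[
a_i(x)=s_ix,\qquad Y_i=\frac{s_iX+\Gamma}{\rho_i},\qquad\rho_i:=\sqrt{\frac{1+s_i^2}2},\qquad s_{i+1}=\lambda_{i+1}\rho_i,
\]
with $s_1=\lambda_1$. If $\Law(X,Y_i)\to\sbm$, then $s_i/\rho_i\to1$. This forces $s_i\to1$, and hence $\lambda_i\to1$. So the first condition in \eqref{eq:D} is necessary.

\subsection{A row of dominoes in the plane}
From now on $\prod_i\lambda_i>0$, and $d=2$ until the last paragraph of the section. The construction has three parameters, fixed in this order: a small $\kappa\in(0,1)$, a large integer $N$, and a small $\sigma\in(0,1/N]$. The marginals do not depend on $\sigma$. Once $\kappa$ is fixed, constants in $O(\cdot)$ may depend on it, but never on $N$, $\sigma$, the step $i$ or the level $j$. Inequalities are asserted for $N$ large enough.

Let $T:=\operatorname{diag}(\frac12,\frac14)$ and $V_j:=T^j(1,1)$ for $j\in\mathbb Z$. These points lie on a parabola. Let $\cK$ be their closed convex hull. The function $\phi(y):=3y_1-y_2-2$ vanishes on the edge $[V_{-1},V_0]$ and is negative on the rest of $\cK$. Put
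\[
\ell_j:=\kappa^{-1}2^j\,\phi\circ T^{-j},\qquad\eta_j:=j^{-2}.
\]
Define points $A_j$ for $j\ge N$ and $B_j$ for $j\ge N-1$ by
\[
\ell_j(A_j)=\ell_{j+1}(A_j)=3(1+\eta_j)2^j,\qquad\ell_j(B_j)=2\cdot2^j,\quad\ell_{j+1}(B_j)=6\cdot2^j.
\]
The two \emph{sources of level} $j\ge N$ are
\[
S_j:=\tfrac12A_j+\tfrac12B_{j-1},\qquad D_j:=\tfrac{2-\eta_j}3A_j+\tfrac{1+\eta_j}3V_{j-1}.
\]
The \emph{probes} of a source $x$ of level $j$ are the four points $x\pm j^{-3}T^je_k$, $k=1,2$. Let $\cQ_j$ be the set of the eight probes of level $j$. The values of $\ell_j$ are as follows.
\begin{center}
\begin{tabular}{c|ccccccc}
\toprule
$y$&$V_{j-1},V_j$&$A_{j-1}$&$B_j$&$D_j$&$B_{j-1}$&$S_j$&$A_j$\\
\midrule
$2^{-j}\ell_j(y)$&$0$&$\frac32(1+\eta_{j-1})$&$2$&$2+\eta_j-\eta_j^2$&$3$&$3+\frac32\eta_j$&$3+3\eta_j$\\
\bottomrule
\end{tabular}
\end{center}
At a probe, $2^{-j}\ell_j$ differs by $O(j^{-3})$ from its value at the source.

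We define a coupling $\pi^\circ$ by the following masses, for $j\ge N$ and $l\ge0$.
\begin{itemize}
\item $S_j$ sends $2\cdot2^{-j}$ to each of $A_j$ and $B_{j-1}$.
\item $D_j$ sends $(2-\eta_j)2^{-j}$ to $A_j$ and $(1+\eta_j)2^{-j}$ to $V_{j-1}$.
\item Each source of level $j$ sends $4^{-j}$ to each of its probes.
\item One further point $x_\circ$ sends $c_N(l+1)^{-2}$ to $V_l$, and $4^{-j}$ to each point of $\{A_j,B_{j-1}\}\cup\cQ_j$.
\end{itemize}
Here $c_N\in[\frac12,1]$ makes the total mass one, and $x_\circ$ is the barycentre of the mass it sends. Thus $\pi^\circ$ is a martingale coupling. Its marginals $\mu_0,\mu_1$ are supported in the disc of radius $2$. Up to errors $O(4^{-j})$,
\begin{equation}\label{eq:masses}
\begin{gathered}
\mu_0(S_j)=4\cdot2^{-j},\qquad\mu_0(D_j)=3\cdot2^{-j},\\
\mu_1(A_j)=(4-\eta_j)2^{-j},\qquad\mu_1(B_j)=2^{-j},\qquad\mu_1(\cQ_j)=0.
\end{gathered}
\end{equation}

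The pair is irreducible. Indeed, $x_\circ$ sends mass to every atom $y$ of $\mu_1$. A source $x$ is the barycentre of some $\rho=\theta\delta_y+(1-\theta)\rho'$, where $\theta>0$ and $\rho'$ is a probability on the probes of $x$. For small $\epsilon>0$, the measure $\pi^\circ+\epsilon(\delta_x-\delta_{x_\circ})\otimes(\rho-\pi^\circ_x)$ is a martingale coupling which charges $(x,y)$.

We give the \emph{index} $m$ to $V_m$, $A_m$, $B_m$ and the points of $\cQ_m$. The \emph{neighbours} of level $j$ are
\[
\cN_j:=\{V_{j-1},V_j,A_{j-1},A_j,B_{j-1},B_j\}\cup\cQ_j,
\]
where $A_{j-1}$ is omitted for $j=N$.

\begin{lemma}[Geometry]\label{lem:geo}
There are $c>0$ and $l_0\in\mathbb N$ such that the following holds for small $\kappa$ and large $N$. Let $x$ be a source of level $j$, and let $y\notin\cN_j$ be an atom of $\mu_1$ of index $m$.
\begin{enumerate}
\item $\ell_j(y)\le-c\,2^j(1+|T^{-j}y|)$.
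\item If $m\ge N-1$, then $\frac12(x+y)\in\co\{V_0,\dots,V_{m+l_0}\}$.
\item If $j>N$, then $A_{j-1}$ is an affine combination $\theta_jA_j+\beta_jV_{j-1}-\beta_j'V_j$, with $\theta_j=\ell_{j-1}(A_{j-1})/\ell_j(A_j)$ and $\theta_j,\beta_j,\beta_j'\in[0,2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
To each point $z$ under consideration we attach $\tilde z\in\partial\cK$. It is $V_m$ for $V_m,A_m,B_m$, it is $\frac12V_m+\frac12V_{m-1}$ for $S_m$ and its probes, and it is $\frac23V_m+\frac13V_{m-1}$ for $D_m$ and its probes. Since $T^{-m}A_m$ and $T^{-m}B_m$ are within $O(\kappa)$ of $V_0$, each coordinate of $z$ equals that of $\tilde z$ times $1+O(\kappa+N^{-2})$, with an absolute constant. Powers of $T$ preserve this relation.

The points $T^{-j}\tilde y$ lie in a fixed subset of $\cK\setminus[V_{-1},V_0]$ which accumulates only at $0$ and at infinity. There $\phi<0$. Moreover $\phi(0)=-2$, and $\phi(z)/|z|\to-1$ as $z\to\infty$ in $\cK$. Hence $\phi\le-2c(1+|\cdot|)$ on this set for some $c>0$, and (1) follows by perturbation.

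Let $k=\min(j,m)$. The pairs $(T^{-k}\tilde x,T^{-k}\tilde y)$ lie in a fixed bounded set. In its closure, one entry takes finitely many values, and the other may also be $0$. The point $\tilde x$ lies in the relative interior of $[V_{j-1},V_j]$, and $\tilde y$ is not on that edge. So no pair in the closure spans a segment contained in $\partial\cK$. The midpoints therefore form a compact subset of $\operatorname{int}\cK$, which lies in the interior of $\co\{V_l:|l|\le l_0\}$ for some $l_0$. This persists under small perturbations. Applying $T^k$ gives (2) for $N>l_0$.

In (3), applying $\ell_j$ identifies $\theta_j$, which lies in $[\frac12,\frac23]$. Applying $T^{-j}$ gives $\beta_jV_{-1}-\beta'_jV_0=V_{-1}-\theta_jV_0+O(\kappa)$. Thus $\beta_j=1+O(\kappa)$ and $\beta_j'=\theta_j+O(\kappa)$.
\end{proof}

We use the rescaled variables \eqref{eq:scaling} with $\sigma_0:=\sigma\prod_i\lambda_i$, so that $\sigma_i\le\sigma$ for all $i$. The initial potential is $v_0:=w_0/\sigma_0$, where
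\[
w_0:=\max\Bigl\{0,\ \ell_N,\ \sup_{j>N}(\ell_j-3\cdot2^j)\Bigr\}
\]
on the closed disc of radius $2$, and $w_0:=+\infty$ outside.

Here is the idea. The source $S_j$ stores the slope of the $j$-th affine piece. When the $n$-th piece has risen to $\ell_n$, it takes $B_n$ away from $S_{n+1}$. To place the mass of $S_{n+1}$, the next piece must rise, and it then just covers $D_{n+1}$. The added mass lifts it to $\ell_{n+1}$ in the following step. So one domino $D_n$ falls per step. Each fall lowers the rescaled dual objective by an amount of order $\eta_n$ only, and a fixed part of the objective is passed on for ever. We now prove this, starting with the properties of the algorithm that we need.

For $k\in\{i-1,i\}$ let $L_x^{k,i}(y):=g_i(x)\cdot y-w_k^\star(g_i(x))$. This is the largest affine minorant of $w_k$ with slope $g_i(x)$.

\begin{lemma}\label{lem:apriori}
The function $v_0$ satisfies {\rm(A2)}, and the following holds for all $i\ge1$.
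\begin{enumerate}
\item $w_{i-1}(y)\ge w_{i-1}(x)+g_i(x)\cdot(y-x)-1$ for all atoms $x$ of $\mu_0$ and all $y$.
\item $w_i(Y_i)\le L_X^{i,i}(Y_i)+4\sigma|\Gamma|$ almost surely.
\item $\int(w_k(y)-L_x^{k,i}(y))\,\pi^\circ(\rmd x,\rmd y)\le2+O(1/N)$ for $k\in\{i-1,i\}$.
\item $g_1(x_\circ)=O(1)$ and $g_{i+1}(x_\circ)-g_i(x_\circ)=O(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a source $x$ of level $j$ put $f_x:=\ell_N$ if $j=N$. For $j>N$ put $f_{S_j}:=\ell_j-3\cdot2^j$ and $f_{D_j}:=0$. By the table and Lemma~\ref{lem:geo}(1),
\begin{equation}\label{eq:w0}
w_0=f_x\quad\text{at $x$ and at its probes.}
\end{equation}
In the same way $w_0(V_l)=0$ for all $l\ge0$, and $w_0=\ell_N$ at $B_{N-1},A_N,B_N$. For $j>N$ we have $w_0(B_j)=0$ and $w_0(A_j)=3\eta_j2^j$. Hence $w_0\in L^1(\mu_1)$. As $\dom w_0$ is bounded, (A2) holds.

Among the pairs $(x,y)$ charged by $\pi^\circ$ with $x\ne x_\circ$, we have $w_0(y)\ne f_x(y)$ only for $(S_{N+1},B_N)$ and for $(D_j,A_j)$, $j>N$. These contribute $2$ and at most $6\eta_j$, respectively, to the integral of $w_0(y)-f_x(y)$. The mass sent by $x_\circ$ contributes $O(2^{-N})$ to $\int w_0\,\rmd\mu_1$, and $w_0(x_\circ)\ge0$. Therefore
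\begin{equation}\label{eq:energy0}
\int w_0\,\rmd(\mu_1-\mu_0)\le2+O(1/N).
\end{equation}

By Lemma~\ref{lem:reg}, each $v_i^\star$ is $2$-Lipschitz. Since $2\E|\Gamma|\le3$, it follows that $v_i-3\le v_i^C\le v_i$. As $b_i(x)$ is a subgradient of $v^C_{i-1}$ at $x$ and $3\sigma\le1$, we get (1). For (2), Fenchel's equality gives
\[
w_i(Y_i)-L^{i,i}_X(Y_i)=\sigma_i\bigl[v_i^\star(a_i(X))-v_i^\star(a_i(X)+\Gamma)+\Gamma\cdot Y_i\bigr]\le4\sigma|\Gamma|.
\]

For (3), take $Y$ such that $(X,Y)\sim\pi^\circ$ is independent of $\Gamma$. By Jensen's inequality, the two integrals are at most $\sigma_{i-1}H_i$ and $\sigma_iG_i$. Lemma~\ref{lem:descent} with $h=0$ gives
\[
\sigma_iH_{i+1}\le\sigma_iG_i\le\sigma_{i-1}H_i+3(\sigma_i-\sigma_{i-1}).
\]
By \eqref{eq:split}, $\sigma_0H_1\le\int w_0\,\rmd(\mu_1-\mu_0)+3\sigma_0$. Now use \eqref{eq:energy0} and $\sigma\le1/N$.

By (3), the affine functions $L_{x_\circ}^{i,i}$ and $L_{x_\circ}^{i,i+1}$ are both within $O(1)$ of $w_i$ at the non-collinear points $V_0,V_1,V_2$. Likewise $L^{0,1}_{x_\circ}$ is within $O(1)$ of $w_0=0$ there. This gives (4).
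\end{proof}

Fix a step $i\ge1$. We drop it from the notation and put
\[
n:=N+i-1,\qquad w:=w_i-L_{x_\circ}^{i,i},\qquad w':=w_{i-1}-L_{x_\circ}^{i-1,i},\qquad L_x:=L_x^{i,i}-L_{x_\circ}^{i,i}.
\]
Then $L_{x_\circ}=0$, $w\ge L_x$ for all $x$, and $w,w'\ge0$. By Lemma~\ref{lem:apriori}(3) and convexity,
\begin{equation}\label{eq:bulk}
w,\,w'=O(m^2)\quad\text{on }\co\{V_0,\dots,V_m\},\qquad m\ge1.
\end{equation}
It follows that a source has little influence beyond its neighbours:
\begin{equation}\label{eq:shadow}
L_x(y)\le O(m^2)\quad\text{if $x$ has level $j$ and $y\notin\cN_j$ has index $m\ge N-1$.}
\end{equation}
Indeed, with $q=\frac12(x+y)$, Lemma~\ref{lem:apriori}(1) gives
\[
L_x(y)=L_x(q)+\nabla L_x\cdot(q-x)\le w(q)+w'(q)+1,
\]
and Lemma~\ref{lem:geo}(2) allows us to use \eqref{eq:bulk}.

At step $i$, call the sources $D_j$ with $j>n$ \emph{flat}, and all other sources \emph{steep}. Put $\bar g_i(x):=\nabla\ell_j$ for a steep source of level $j$, and $\bar g_i(x):=0$ for a flat one. A level $j$ is \emph{tracked} if $j\ge\max(N,n/2)$.

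\begin{lemma}[One domino falls per step]\label{lem:domino}
For every $i\ge1$ and every source $x$ of a tracked level $j$,
\begin{equation}\label{eq:slopes}
\bigl\|T^j\bigl(g_i(x)-g_i(x_\circ)-\bar g_i(x)\bigr)\bigr\|_\infty\le i\,j^6.
\end{equation}
Moreover,
\begin{equation}\label{eq:front}
w(A_n)\ge\ell_n(A_n)-O(2^{n/2}),\qquad(w-L_{D_{n+1}})(A_{n+1})\ge2^{n+1}-O(2^{n/2}).
\end{equation}
\end{lemma}

\begin{proof}
For $i=1$, apply Lemma~\ref{lem:apriori}(1) at the four probes of $x$ and use \eqref{eq:w0}. This gives $\|T^j(g_1(x)-\bar g_1(x))\|_\infty\le j^3$, and \eqref{eq:slopes} follows from Lemma~\ref{lem:apriori}(4).

Assume \eqref{eq:slopes} at step $i$. We prove \eqref{eq:front} at step $i$ and \eqref{eq:slopes} at step $i+1$. For a tracked level $j$ define the offset
\[
t_j:=-\max\{L_x(V_j):x\text{ steep of level }j\}.
\]
We have $i\le2j$, and $T^{-j}(y-V_j)=O(1)$ for $y\in\cN_j$. Also $L_{D_j}(V_j)\le w(V_j)=O(j^2)$. So \eqref{eq:slopes} gives, for $y\in\cN_j$,
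\begin{equation}\label{eq:planes}
\max_{x\text{ steep of level }j}L_x(y)=\ell_j(y)-t_j+O(j^7),\qquad L_{D_j}(y)\le O(j^7)\ \text{ if }j>n.
\end{equation}
If $y\notin\cN_j$ is an atom of $\mu_1$ and $x$ is steep of level $j$, then Lemma~\ref{lem:geo}(1) gives
\begin{equation}\label{eq:far}
L_x(y)\le-t_j+\bigl(O(j^7)-c\,2^j\bigr)(1+|T^{-j}y|)\le-t_j.
\end{equation}
We shall also use that $\Prob(|\Gamma|>j)=e^{-j^2/2}$, and that by Lemma~\ref{lem:apriori}(2),
\begin{equation}\label{eq:serve}
w(Y_i)\le L_X(Y_i)+j\quad\text{on }\{|\Gamma|\le j\}.
\end{equation}

\medskip
\emph{Claim 1: the offsets of the tracked levels satisfy}
\begin{align*}
t_j&\le1.6\cdot2^j\quad(j\le n),&t_n&\le O(2^{n/2}),\\
t_j&\le3\cdot2^j+O(j^7)\quad(j>n),&t_{n+1}&\le2\cdot2^{n+1}+O(2^{n/2}).
\end{align*}

Let $F$ be a set of atoms such that the steep sources of level $j$ have total mass greater than $\mu_1(F)+e^{-j^2/2}$. With positive probability $X$ is one of these sources, $Y_i\notin F$ and $|\Gamma|\le j$. By \eqref{eq:planes}, \eqref{eq:far}, \eqref{eq:serve} and $w\ge0$,
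\begin{equation}\label{eq:hall}
t_j\le\max_{y\in\cN_j\setminus F}\bigl(\ell_j(y)-w(y)\bigr)^++O(j^7).
\end{equation}
By \eqref{eq:masses} we may take $F=\{A_j,B_{j-1},B_j\}\cup\cQ_j$ if $j\le n$, and $F=\{A_j\}\cup\cQ_j$ if $j>n$. In both cases the excess mass is $\eta_j2^{-j}+O(4^{-j})$.

Let $j\le n$. If $j=N$, then \eqref{eq:hall} gives $t_N\le O(N^7)$. Otherwise it gives
\[
t_j\le\bigl(\ell_j(A_{j-1})-w(A_{j-1})\bigr)^++O(j^7).
\]
In either case $t_j\le1.6\cdot2^j$. If $j-1$ is tracked as well, then $w(A_{j-1})\ge\ell_{j-1}(A_{j-1})-t_{j-1}-O(j^7)$ by \eqref{eq:planes}. Since $\ell_{j-1}(A_{j-1})=\ell_j(A_{j-1})$, this yields $t_j\le t_{j-1}^++O(j^7)$. The lowest tracked level is $N$ or $\lceil n/2\rceil$. Iterating from there gives $t_n\le O(2^{n/2})+O(n^8)=O(2^{n/2})$.

For $j>n$, \eqref{eq:hall} gives $t_j\le\max\{2\cdot2^j,\,3\cdot2^j-w(B_{j-1})\}+O(j^7)$. By \eqref{eq:planes} at level $n$ we have $w(B_n)\ge2^{n+1}-O(2^{n/2})$. This proves the claim. Inserting the bounds for $t_n$ and $t_{n+1}$ into \eqref{eq:planes} proves \eqref{eq:front}.

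\medskip
\emph{Claim 2: $t_j\ge2.5\cdot2^j$ for all $j\ge n+2$.}

Otherwise the set $\{j>n:t_j<2.5\cdot2^j\}$ contains a maximal interval $J$ of integers, possibly infinite, with an element $j\ge n+2$. Let $j\in J$ and $y\in\{A_j,B_{j-1}\}$ with $y\ne B_n$. Then $w(y)\ge2^{j-1}-O(j^7)$ by \eqref{eq:planes}. On the event $\{Y_i=y,\,|\Gamma|\le j\}$, \eqref{eq:serve} gives $L_X(y)\ge2^{j-2}$.

By \eqref{eq:shadow} and \eqref{eq:planes}, on this event $X$ is a steep source of a level $j'$ with $y\in\cN_{j'}$. Such a level satisfies $|j'-j|\le1$ and $j'>n$, so $X=S_{j'}$. If $j'\ne j$, the table shows $\ell_{j'}(y)\le2\cdot2^{j'}$. Then $L_X(y)>0$ and \eqref{eq:planes} force $t_{j'}<2.5\cdot2^{j'}$. Hence $j'\in J$ in every case. Comparing masses,
\[
\sum_{j\in J}\mu_1(A_j)+\sum_{j\in J,\ j\ge n+2}\mu_1(B_{j-1})\le\sum_{j\in J}\bigl(\mu_0(S_j)+2e^{-j^2/2}\bigr).
\]
Let $k=\min J$. The second sum on the left is at least $2^{-k}$. By \eqref{eq:masses}, the other two sums differ by $O(\eta_k2^{-k})$. This is a contradiction for large $N$.

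\medskip
\emph{Claim 3: \eqref{eq:slopes} holds at step $i+1$.}

A level $j$ tracked at step $i+1$ is also tracked at step $i$. Let $x$ be a source of level $j$ and $y$ one of its probes. Let $L$ be a function among $0,L_{S_j},L_{D_j}$ which is largest at $y$. We first check that
\begin{equation}\label{eq:active}
\|T^j(\nabla L-\bar g_{i+1}(x))\|_\infty\le i\,j^6.
\end{equation}
Suppose that $x$ is steep at step $i+1$, that is, $j\le n+1$ or $x=S_j$. The table and Claim 1 give $\ell_j(y)-t_j\ge\frac12\eta_j2^j$. By \eqref{eq:planes}, $L$ then belongs to a source that is steep at step $i$. In the remaining case $x=D_j$ with $j\ge n+2$. Here Claim 2 gives $L_{S_j}(y)<0$, so $L$ is $0$ or $L_{D_j}$. In both cases \eqref{eq:active} follows from \eqref{eq:slopes}.

Since $\mu_1(y)>e^{-j^2/2}$, the event $\{Y_i=y,\,|\Gamma|\le j\}$ has positive probability. The point $y$ is a neighbour of level $j$ only. So \eqref{eq:serve} and \eqref{eq:shadow} give $w(y)\le L(y)+O(j^2)$. Now use Lemma~\ref{lem:apriori}(1) at step $i+1$ and $w(x)\ge L(x)$:
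\[
\bigl(g_{i+1}(x)-g_i(x_\circ)\bigr)\cdot(y-x)\le w(y)-w(x)+1\le\nabla L\cdot(y-x)+O(j^2).
\]
Let $y-x$ run through the four vectors $\pm j^{-3}T^je_k$. With \eqref{eq:active} and Lemma~\ref{lem:apriori}(4) we obtain
\[
\bigl\|T^j\bigl(g_{i+1}(x)-g_{i+1}(x_\circ)-\bar g_{i+1}(x)\bigr)\bigr\|_\infty\le i\,j^6+O(j^5)\le(i+1)j^6.\qedhere
\]
\end{proof}

Lemma~\ref{lem:domino} says nothing about a fixed level at late times. The last step shows that the falling domino holds all earlier pieces in place.

\begin{proof}[Proof of Theorem~\ref{thm:nec} when $\prod_i\lambda_i>0$]
Fix a step $i$ and put
\[
E_j:=\sum_y\pi^\circ(D_j,y)\,(w-L_{D_j})(y)\ge0.
\]
Lemma~\ref{lem:apriori}(3) gives $\sum_jE_j\le2+O(1/N)$. By \eqref{eq:front},
\[
E_{n+1}\ge(2-\eta_{n+1})\bigl(1-O(2^{-n/2})\bigr)\ge2-O(1/N).
\]
Therefore $\sum_{j=N}^nE_j=O(1/N)$.

The source $D_j$ sends at least $2^{-j}$ to each of $A_j$ and $V_{j-1}$. Together with \eqref{eq:bulk}, this gives
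\begin{equation}\label{eq:three}
L_{D_j}(A_j)\ge w(A_j)-2^jE_j,\qquad L_{D_j}(V_{j-1})\ge-2^jE_j,\qquad L_{D_j}(V_j)\le O(j^2).
\end{equation}
For $N<j\le n$, Lemma~\ref{lem:geo}(3) now yields
\[
w(A_{j-1})\ge L_{D_j}(A_{j-1})\ge\theta_jw(A_j)-4\cdot2^jE_j-O(j^2).
\]
Divide by $\ell_{j-1}(A_{j-1})\ge2^j$. The ratios $r_j:=w(A_j)/\ell_j(A_j)$ then satisfy
\[
r_{j-1}\ge r_j-4E_j-O(j^22^{-j}).
\]
By \eqref{eq:front}, $r_n\ge1-O(2^{-n/2})$. Summing over $j$ gives $r_N\ge1-O(1/N)$. Using \eqref{eq:three} for $j=N$ and the definition of $D_N$, we conclude that at every step
\begin{equation}\label{eq:stuck}
w(A_N)\ge2^N,\qquad w(D_N)\ge L_{D_N}(D_N)\ge2^N.
\end{equation}

Choose three non-collinear points in the interior of the triangle $V_0V_1V_2$, and let $F\subset I$ consist of these points and $D_N$. By \eqref{eq:bulk}, an affine function within distance $1$ of $w$ at the three points is $O(1)$ at $D_N$. By \eqref{eq:stuck}, $w$ is therefore at uniform distance at least $1$ on $F$ from every affine function. So $v_i$ is at distance at least $1/\sigma$ on $F$ from every affine function, for all $i$. Moreover, Lemma~\ref{lem:apriori}(2) and \eqref{eq:stuck} give
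\[
\Prob(X=x_\circ,\,Y_i=A_N)\le\Prob(4\sigma|\Gamma|\ge1)\qquad\text{for all }i.
\]

Now fix $N$. Then $\psi$ and $\sbm$ are fixed, while $\sigma$ is still free. The function $\psi$ is finite on $F$, so for small $\sigma$ no affinely normalised subsequence of $(v_i)$ converges to $\psi$. By \eqref{eq:bass}, $\sbm_{x_\circ}$ and $\mu_1$ are images of equivalent measures under $\nabla\psi^\star$, so $\sbm(x_\circ,A_N)>0$. For small $\sigma$ this mass exceeds $\Prob(4\sigma|\Gamma|\ge1)$. Since $(x_\circ,A_N)$ is an isolated point of $\supp\mu_0\times\supp\mu_1$, no subsequence of $\Law(X,Y_i)$ converges weakly to $\sbm$.

For $d>2$, let $\nu$ be uniform on $[-1,1]^{d-2}$. Use the marginals $\mu_0\otimes\delta_0$ and $\mu_1\otimes\nu$, and the initial potential $v_0(y)+|y'|^2/2$. This pair is irreducible, because $\sbm\otimes(\delta_0\otimes\nu)$ is equivalent to the product of the marginals. The iterates and the optimiser split over the two factors, so the conclusions carry over.
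\end{proof}

\appendix
\section{Auxiliary results}\label{app}

\begin{lemma}\label{lem:reg}
Let $(v,a)$ be matched. Then $v$ is finite $\mu_1$-a.e., and $I\subset\dom v\subset\bar I$. The function $v^\star*\gamma$ is finite and strictly convex, and $v^C$ is finite and differentiable on $I$.
\end{lemma}

\begin{proof}
Put $u=v^\star$. The law of $a(X)+\Gamma$ is equivalent to Lebesgue measure. Hence $u$ is finite everywhere and $\nabla u\in\bar I$ a.e., which gives $\dom v\subset\bar I$. By Fenchel's equality, the convex set $\dom v$ has full $\mu_1$-measure, so it contains $I$.

There is $c\in\R^d$ with $\nabla u(c+\Gamma)\in L^p$. By the Cameron--Martin formula and H\"older's inequality, $|\Gamma|\,|\nabla u(b+\Gamma)|$ is integrable for every $b$. The bound $u(b+\Gamma)\le u(b)+\Gamma\cdot\nabla u(b+\Gamma)$ then shows that $u*\gamma$ is finite.

Suppose that $u*\gamma$ is affine on a segment with direction $e\ne0$. Then $u$ is affine on almost every translate of this segment, and by continuity on every translate. By convexity $e\cdot\nabla u$ is then constant, which contradicts $I\ne\emptyset$. So $u*\gamma$ is strictly convex. Its conjugate $v^C\le v$ is proper, finite on $I$, and has exactly one subgradient at each point of $I$.
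\end{proof}

The first part of the next lemma goes back to \citet{Simons}. It is applied to Bass martingales by \citet{Marini}.

\begin{lemma}\label{lem:equal}
Let $U,U'$ be real random variables with the same law. If $(U-U')^-$ is integrable, then $U-U'$ is integrable with mean zero.

Consequently, let $v$ be proper, l.s.c.\ and convex, let $Y'=\nabla v^\star(Z)$, and let $Y$ have the law of $Y'$. If $(Y'-Y)\cdot Z$ is integrable, then
\[
\E[(Y'-Y)\cdot Z]=\E[v(Y)+v^\star(Z)-Y\cdot Z]\ge0.
\]
\end{lemma}

\begin{proof}
Let $\chi_k$ be the projection onto $[-k,k]$. The variable $\chi_k(U)-\chi_k(U')$ has mean zero, and its positive and negative parts increase to those of $U-U'$. Monotone convergence gives the first claim. For the second, write
\[
0\le v(Y)+v^\star(Z)-Y\cdot Z=v(Y)-v(Y')+(Y'-Y)\cdot Z,
\]
and apply the first claim to $U=v(Y)$ and $U'=v(Y')$.
\end{proof}

\end{document}
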